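# Inductive Inference When the Environment Sees the Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima showed that efficiently generated sequences can be efficiently extrapolated if time-bounded Kolmogorov complexity is easy to approximate. Their generator never sees the predictions. We ask what happens when it does. The learner runs longer than the generator, so its predictions can supply the generator with computationally deep information, whose absence is what makes efficient inference possible.

Under the same assumption, we construct a learner that predicts the labels of any $t$-time interactive environment with average error $\eta$ in time $t^{2^{O(\log^*(1/\eta))}}$, provided that each label can be sampled efficiently from the visible history. This proviso is unnecessary if PH is easy on average. As corollaries, if NP is easy on average, polynomial time suffices to learn circuits online against efficient adaptive adversaries, and to win 99% of a long game of matching pennies against any efficient opponent with little randomness.

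The iterated logarithm is inherent for relativizing techniques. We construct an oracle relative to which the assumption holds and time $t^{2^{\Omega(\log^*(1/\eta))}}$ is necessary, even for deterministic environments.

## 1 Introduction

Solomonoff's theory of inductive inference [Sol64] gives one predictor for all computable sources. It continues to work when the source reacts to the predictor, which is why it can serve as a basis for a theory of agents [Hut05]. Such reactions are common: an opponent studies our past moves, and a tester chooses inputs resembling those on which a classifier has failed.

Hirahara and Nanashima [HN25] proved an efficient version of Solomonoff's theorem, assuming that time-bounded Kolmogorov complexity can be approximated in polynomial time. Their analysis rests on the *slow growth law*: a short and fast program rarely outputs a computationally deep string, that is, one whose time-bounded complexity greatly exceeds its Kolmogorov complexity.

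Feedback breaks this argument. A learner designed for $t$-time sources runs in some time $t^c$. If the source reads the predictions, the sequence is produced by a $t^c$-time process. A learner designed for that process runs in time $t^{c^2}$, and the problem recurs. Can this regress be stopped, and at what cost?

## 2 Our Results

We show that the regress can be stopped after $O(\log^*(1/\eta))$ steps, where $\eta$ is the error rate, and that relativizing techniques cannot do better.

An *$(s,t)$-environment* is a randomized interactive machine $\Pi$ with description length at most $s$ and total running time at most $t$. In round $i\in[m]$, it outputs an example $x_i\in\{0,1\}^n$, where $n=0$ is allowed. Then, simultaneously, $\Pi$ outputs a label $y_i\in\{0,1\}$ and the learner outputs a guess $\hat y_i\in\{0,1\}$. Both parties see both bits. We assume $t\ge\max\{s,m(n+2)\}$, and the learner is given $n,m,s,t$.

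The *history* in round $i$ is
$$h_i=x_1y_1\hat y_1\cdots x_{i-1}y_{i-1}\hat y_{i-1}x_i.$$
Let $p_i^*=\Pr[y_i=1\mid h_i]$, which depends only on $\Pi$ and $h_i$. The learner privately computes a forecast $\hat p_i$ and guesses $1$ with that probability. We measure its error by the squared Hellinger distance
$$H^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$

An environment is *transparent* if some randomized machine $\Gamma$, also of size $s$ and time $t$, outputs $1$ on input $h_i$ with probability $p_i^*$. The learner knows neither $\Pi$ nor $\Gamma$. Deterministic environments are transparent. So are environments with $y_i=f(x_i)$ for an efficient, possibly randomized, rule $f$, whatever hidden state is used to choose the examples.

We use the assumption of [HN25], which follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$.

**Theorem 2.1.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, there is a learner that, given $\eta\in[1/t,1/4]$, runs in time $t^{2^{O(\log^*(1/\eta))}}$ and satisfies*
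$$\mathbb E\sum_{i=1}^m H^2(\hat p_i,p_i^*)\le (s+\log t)\,(\log(1/\eta))^{O(\log^*(1/\eta))}+4\eta m$$
*in every transparent $(s,t)$-environment. If $\mathsf{DistPH}\subseteq\mathsf{AvgBPP}$, the same holds in every $(s,t)$-environment.*

Take $\eta=\epsilon^2\delta/8$. By Markov's inequality, $|\hat p_i-p_i^*|\le\epsilon$ with probability $1-\delta$ at a random round, once $m\ge(s+\log t)(\epsilon^2\delta)^{-1-o(1)}$. This is close to the $O(s\epsilon^{-2}\delta^{-1})$ rounds used in [HN25] without feedback. The running time is polynomial for all constants $\epsilon,\delta$.

The running time in [HN25] is polynomial in $t^{1/\delta}$, and a revised version [HN26] makes it fully polynomial. Both concern sources that do not see the predictions, as does the average-case theory of [IL90; HN23].

### 2.1 Online Learning and Repeated Games in Heuristica

When $p_i^*\in\{0,1\}$, the probability of a mistake is at most $H^2(\hat p_i,p_i^*)$. Taking $\eta=1/m$, or a small constant, gives the following.

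**Corollary 2.2.** *Assume $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$. Consider either online learning of an $s$-bit $t$-time Boolean function on examples chosen adaptively by an $(s,t)$-environment, or matching pennies against a $t$-time opponent whose description and random coins have total length $s$.*

*In time $t^{2^{O(\log^*m)}}$, one can make at most $(s+\log t)m^{o(1)}$ mistakes in expectation. For every constant $\epsilon>0$, in polynomial time one can make at most $\epsilon m+O_\epsilon(s+\log t)$ mistakes in expectation.*

For matching pennies, we regard the opponent's coins as part of its description.

Following Budinich and Fortnow [BF11], Hubáček, Naor, and Ullman [HNU15] obtained a noticeable advantage against opponents with little randomness, assuming only that one-way functions do not exist. They asked how much can be won efficiently. Under our stronger assumption, a single strategy wins almost every round against all such opponents.

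Blanc et al. [BKLST25] study how restricting adversaries to be efficient changes online learning. Voitovych et al. [VSGR26] give regret bounds for samplable sequences drawn before the game, using an empirical risk minimization oracle. Some restriction on the examples is necessary for relativizing proofs, since distribution-free learning is hard in a relativized Heuristica [HN21].

### 2.2 A Matching Relativized Lower Bound

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

**Theorem 2.3.** *There is an oracle relative to which $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}P}$ and the following holds for every randomized learner $L$ and every $k\ge3$. For infinitely many $t$, there is a deterministic $(s,t)$-environment with*
$$s\le(\log t)^{k+5},\qquad n=0,\qquad m\ge t^{1/4},$$
*in which, with probability at least $1/2$, $L$ either takes more than $t^{2^{k-1}}$ steps or makes at least $m/\mathrm{tow}(4k)$ mistakes.*

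*For every $L$, this conclusion also holds for infinitely many pairs $(t,k)$ with $k=\frac14\log^*t-O(1)$ and $\mathrm{tow}(4k)\le\log t$.*

Theorem 2.1 and the facts used to prove it relativize. In this oracle world, therefore, the optimal exponent of $t$ for error rate $\eta$ is $2^{\Theta(\log^*(1/\eta))}$. In particular, every polynomial-time learner errs at a constant rate in some environment of polylogarithmic size, so the fully polynomial result of [HN26] has no relativizing extension to feedback.

Our upper bound concerns one-bit guesses, and we do not address environments that see the numerical forecast. We also leave open whether transparency can be dropped under the weaker assumption, and whether the oracle can be made to satisfy $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$.

## 3 Technical Overviews

### 3.1 Our Inference Algorithm

We first construct a predictor whose error grows only linearly with computational depth. If the true process has KL divergence $\Delta$ from an efficient sampler of size $s$, its total error is at most $2\Delta+O(s+\log t)$.

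One might now simulate the learner by an ideal learner that knows the labels and adds noise at rate $\eta$. However, each real mistake contributes about $\log(1/\eta)$ to $\Delta$. The resulting bound on the number $M$ of mistakes has the useless form $M\lesssim s+M\log(1/\eta)$.

We therefore run $k$ predictors, called *voters*, each with enough time to simulate all earlier ones. To analyze voter $j$, we simulate voters $1,\dots,j-1$ exactly and replace the others by the truth. If one vote has only a small effect on the guess in KL divergence, then voter $j$'s own error enters its bound with coefficient less than one. Downward induction then bounds all the errors.

The number of voters is determined by the asymmetry of KL divergence. Raising a probability from $v$ to about $1/\log(1/v)$ has constant cost, so $O(\log^*(1/\eta))$ small steps lead from $\eta$ to $1-\eta$.

Stable voting is familiar from private prediction [DF18], and stability has been used against adaptivity in data analysis and streaming [BNSSSU16; HKMMS20]. Here the voters all see the same data and differ in their computational power.

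### 3.2 The Lower Bound

The oracle divides the labels into batches. Each batch has nested sets $S_1\supseteq\dots\supseteq S_k$, and the labels on $S_j$ are hidden from the $j$-th level of a time hierarchy. The learner errs on about half of $S_k$. If its overall error rate is below an inverse tower, its error density must jump enormously between some $S_{j-1}$ and $S_j$.

Such a jump is very unlikely for a program that does not know $S_j$, so it certifies computational depth. The oracle uses this depth to hide more labels in later batches, without making too many strings appear compressible. The hidden sets grow until the learner's overall error rate rises.

**Organization of This Paper.** Section 4 collects the facts we use. Section 5 constructs the predictor. Sections 6 and 7 prove Theorems 2.1 and 2.3.

## 4 Preliminaries

Logarithms have base 2, except that KL divergence is measured in nats. Write $\mathrm{kl}(a\|b)$ for the divergence between Bernoulli distributions. The function $H$ is a metric, and
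$$|a-b|^2\le H^2(a,b)\le\min\{2|a-b|,\ \mathrm{kl}(a\|b)\}.$$

**Algorithmic Information.** Fix an efficient universal machine $U$. Let $\mathrm K^t(x)$ be the length of a shortest program printing $x$ in time $t$, and let $\mathrm K(x)$ be its time-unbounded version. Let $\mathsf{pK}^t(x)$ be the least $\ell$ such that, for at least $2/3$ of the random tapes in $\{0,1\}^t$, some program of length at most $\ell$ prints $x$ in time $t$. Advice is written after a bar, and an oracle as a superscript.

The statement $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$ means that, for some constant $c$, a randomized polynomial-time algorithm given $(x,1^\ell,1^t)$ distinguishes $\mathrm K^t(x)\le\ell$ from $\mathrm K(x)>\ell+c\log(t|x|)$. It follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ [Hir20; GKLO22].

Let $\mathrm Q^{t,z}$ be the output distribution of $U$ after $t$ steps on a random $t$-bit program with advice $z$. Put
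$$\mathrm q^t(x\mid z)=-\log \mathrm Q^{t,z}(x),\qquad \mathrm{qcd}^t(x\mid z)=\mathrm q^t(x\mid z)-\mathrm K(x\mid z).$$
The classical coding theorem gives $\mathrm{qcd}^t(x\mid z)\ge-O(\log t)$. Let $\mathsf{Next}(x;\mathrm Q^{t,z})$ be the distribution of the bit following $x$, conditioned on $x$ being a prefix of the output. Its value is empty if the output ends there.

The generator $\mathsf{DP}_\ell(x)$ outputs a uniform seed, followed by the inner products modulo 2 of $x$ with $\ell$ disjoint blocks of the seed.

We use the following known results.

**Fact 4.1** (Coding [LOZ22; HN25, Theorem 4.11]). *If a machine of size $s$ samples $\sigma$ in time $t_0\ge s$, then $\mathsf{pK}^t(x)\le-\log\sigma(x)+O(s+\log t)$ for all $t\ge\mathrm{poly}(t_0)$. This holds relative to every oracle.*

**Fact 4.2** (Reconstruction [Hir20; GKLO22; HN25, Proposition 4.13 and Lemma 4.15]). *Suppose a $t_0$-time randomized machine, described by $O(\log t_0)$ bits and given advice $z$, distinguishes $\mathsf{DP}_\ell(x)$ from uniform with advantage $\epsilon$, where $\ell\le2|x|$. Then $\mathrm q^T(x\mid z)\le\ell+O(\log T)$ for all $T\ge\mathrm{poly}(t_0,|x|,|z|,1/\epsilon)$.*

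**Fact 4.3** (Slow growth [HN25, Lemma 4.17]). *There is a polynomial $p$ such that, for $T\ge p(|x|)$ and every nonempty prefix $x'$ of $x$,*
$$\mathrm{qcd}^{p(T)}(x'\mid z)\le\mathrm{qcd}^T(x\mid z)+O(\log T).$$

**Fact 4.4** (Universal extrapolation [IL90; HN23; HN25, Lemmas 4.6 and 6.5]). *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, an algorithm running in time $\mathrm{poly}(|x|,|z|,T,1/\epsilon,2^\alpha)$ samples $\mathsf{Next}(x;\mathrm Q^{T,z})$ within statistical distance $\epsilon$ whenever $\mathrm{qcd}^T(x\mid z)\le\alpha$.*

## 5 Prediction in the Presence of Computational Depth

In Sections 5 and 6, either $A=\emptyset$ and we assume $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, or $A=\mathrm{SAT}$ and we assume $\mathsf{DistPH}\subseteq\mathsf{AvgBPP}$. The learner never queries $A$.

A next-bit predictor $P$ assigns to a string $z$ the product $P(z)$ of the probabilities it gives to the successive bits of $z$. Its *loss* is $-\log P(z)$.

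**Lemma 5.1.** *For every sufficiently large power of two $t$, there is a next-bit predictor $P_{t,\rho}$ with dyadic outputs, uniformly computable in deterministic time $\mathrm{poly}(t)$ from a seed $\rho\in\{0,1\}^{\mathrm{poly}(t)}$. For all but a $2^{-t}$ fraction of seeds, every $z\in\{0,1\}^{\le t}$ satisfies*
$$-\log P_{t,\rho}(z)\le 2\,\mathsf{pK}^{t,A}(z)-\mathrm K(z)+O(\log t).$$

Call these seeds *good*. We use the lemma in the following form.

**Corollary 5.2.** *Let $\rho$ be good, and let $\mathcal D,\sigma$ be distributions on strings of one length at most $t$. If an $A$-oracle machine of size $s$ samples $\sigma$ in time $t_0\ge s$, and $t\ge\mathrm{poly}(t_0)$, then*
$$\mathrm{KL}(\mathcal D\|P_{t,\rho})\le2\,\mathrm{KL}(\mathcal D\|\sigma)+O(s+\log t).$$

*Proof.* Over strings of the given length, $\sum_z2^{-\mathrm K(z)}=O(t)$. Hence $\mathbb E_{\mathcal D}\mathrm K(z)$ is at least the entropy of $\mathcal D$ minus $O(\log t)$. Apply Fact 4.1 in Lemma 5.1, take expectations, and subtract the entropy. ∎

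### 5.1 An Algorithmic Chain Rule

The next lemma adapts the parameter tuning in the proof of [HN25, Lemma 5.1]; see also [HN26; KK25]. We include a proof because we need its estimates to be available online.

A *state* is a list $S=((u_1,\ell_1),\dots,(u_b,\ell_b))$ with $b\le t$, $|u_i|\le t$, and $0\le\ell_i\le2|u_i|$. Write $S_{<i}$ for its first $i-1$ entries.

**Lemma 5.3.** *There is a randomized $\mathrm{poly}(t)$-time procedure $\mathsf{Est}(S,u)\in\{0,\dots,2|u|\}$, each call of which is correct except with probability $2^{-4t}$. Correct calls satisfy the following.*

1. *For all $T\ge\mathrm{poly}(t)$, we have $\mathrm q^T(u\mid S)\le\mathsf{Est}(S,u)+O(\log T)$.*
2. *If the $u_i$ are substrings of $z\in\{0,1\}^{\le t}$ and $\ell_i=\mathsf{Est}(S_{<i},u_i)$ for all $i$, then $\sum_i\ell_i\le\mathsf{pK}^{t,A}(z)+O(b\log t)$.*

*Proof.* There are a constant $c$ and an efficient test $D(w,1^T)$, for $T\ge|w|$, with two properties. It accepts uniform $w$ with probability at least $0.9$. It accepts each $w$ with $\mathrm K^{T,A}(w)\le|w|-c\log T$ with probability at most $0.1$.

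For $A=\emptyset$, use the gap algorithm, amplified, and the fact that most strings are incompressible. For $A=\mathrm{SAT}$, use an errorless heuristic for the $\Sigma_2^p$ condition $\mathrm K^{T,A}(w)\le|w|-8$ on uniform $w$, and accept when it answers “no.”

Let $W_S$ be the concatenation of independent strings $\mathsf{DP}_{\ell_i}(u_i)$, padded with at least $t$ uniform bits to a fixed length $M=\mathrm{poly}(t)$. Put $\Phi(S)=\Pr[D(W_S,1^{T_0})\text{ accepts}]$, where $T_0$ is a sufficiently large polynomial in $t$.

For every $\ell\le2|u|$, the procedure estimates the drop in $\Phi$ caused by appending $(u,\ell)$ to $S$. A call is *correct* if all estimates are within $1/(20t)$. It returns the largest $\ell$ whose estimated drop is at most $1/(10t)$, or $0$ if there is none. In a correct call $\ell=0$ qualifies, since its true drop is zero.

If the answer is $2|u|$, item 1 is immediate. Otherwise the true drop at $\ell+1$ exceeds $1/(20t)$. Inserting a challenge after the existing blocks of $W_S$ therefore distinguishes $\mathsf{DP}_{\ell+1}(u)$ from uniform. Fact 4.2 gives item 1.

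For item 2, every entry lowers $\Phi$ by at most $3/(20t)$, so $\Phi(S)\ge0.75$. With probability at least $2/3$, the last $t$ padding bits form a random tape on which a program of length at most $\mathsf{pK}^{t,A}(z)$ prints $z$. In that case, describe $W_S$ by this program, the positions of the $u_i$, the numbers $\ell_i$, and all bits other than the inner products. This gives
$$\mathrm K^{T_0,A}(W_S)\le M-\sum_i\ell_i+\mathsf{pK}^{t,A}(z)+O(b\log t).$$
If item 2 failed with a sufficiently large constant, we would have $\Phi(S)\le1/3+0.1$, a contradiction. ∎

### 5.2 Proof of Lemma 5.1

As in [HN25], we split the past into advice and context. We move the context into the advice only when extrapolation is observed to fail.

Choose $T=\mathrm{poly}(t)$ sufficiently large, and let $T'=p(T)$ as in Fact 4.3. Choose $c_1\ge1$ so that Lemma 5.3(1) holds at both time bounds with additive term $c_1\log t$. Let $\alpha=c_2\log t$, with $c_2$ chosen below.

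The predictor keeps a state $S$, a context $u$, and the estimate $\ell=\mathsf{Est}(S,u)$. Initially $S$ and $u$ are empty and $\ell=0$. Each step proceeds as follows.

1. Use Fact 4.4 and sampling to compute a dyadic estimate $a\in[0,1]$ of the probability that $\mathsf{Next}(u;\mathrm Q^{T',S})=1$. It is accurate to $1/(2t)$ whenever $\mathrm{qcd}^{T'}(u\mid S)\le\alpha$, except with probability $2^{-4t}$. Output $(1-1/t)a+1/(2t)$.
2. On receiving the bit $\beta$, compute $\ell'=\mathsf{Est}(S,u\beta)$.
3. If the loss accumulated on $u\beta$ is at most $\ell'+c_1\log t+2$, replace $(u,\ell)$ by $(u\beta,\ell')$. Otherwise *close the block*: append $(u,\ell)$ to $S$, discard $\beta$, and reset the context and its estimate.

Each position uses a fresh part of $\rho$. By a union bound, except with probability $2^{-t}$, all these estimates are correct on all inputs of length at most $t$. Fix such a seed.

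After reading $z$, append the final pair $(u,\ell)$, and let $b$ be the number of entries. One bit costs at most $\log(2t)$, so closed blocks are nonempty and $b\le t$. Step 3 and Lemma 5.3(2) give
$$-\log P_{t,\rho}(z)\le\sum_i\ell_i+O(b\log t)\le\mathsf{pK}^{t,A}(z)+O(b\log t).\tag{1}$$

We claim that every closed block is deep. Suppose all prefixes of $u$ have $\mathrm{qcd}^{T'}(\cdot\mid S)\le\alpha$. Then step 1 gives each bit of $u\beta$ at least $1-1/t$ times its conditional probability under $\mathrm Q^{T',S}$. Since $(1-1/t)^t\ge1/4$, the loss on $u\beta$ is at most
$$\mathrm q^{T'}(u\beta\mid S)+2\le\ell'+c_1\log t+2,$$
and the block is not closed.

Thus every closed block has a prefix of depth greater than $\alpha$, and this prefix is nonempty if $c_2$ is large. Fact 4.3 and Lemma 5.3(1) imply
$$\mathrm K(u_i\mid S_{<i})\le\ell_i-\alpha+O(\log t)\qquad(i<b).$$
The last block satisfies the same bound without $-\alpha$. Describing the blocks in order, together with the $\ell_i$ and the discarded bits, yields
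$$\mathrm K(z)\le\mathsf{pK}^{t,A}(z)-(b-1)\alpha+O(b\log t).\tag{2}$$

The constants hidden in (1) and (2) do not depend on $c_2$. Add the two inequalities and choose $c_2$ larger than the sum of these constants. The terms proportional to $b-1$ are then nonpositive, proving the lemma. ∎

## 6 Inductive Inference with Feedback

Decreasing $\eta$ by a constant factor, assume that it is a power of two smaller than $2^{-22}$.

### 6.1 A Stable Voting Rule

**Lemma 6.1.** *There are $k=O(\log^*(1/\eta))$ and an efficiently computable function $F:[0,1]^k\to[\eta,1-\eta]$, taking dyadic inputs to dyadic outputs, with the following properties. Put $B=4k(3+\ln(1/\eta))$. For all $p\in[0,1]^k$, $u\in[0,1]$, and $j\in[k]$,*
$$\mathrm{kl}\bigl(F(p)\,\|\,F(p_1,\dots,p_{j-1},u,\dots,u)\bigr)\le\tfrac18H^2(p_j,u)+B\sum_{l>j}H^2(p_l,u),\tag{3}$$
$$H^2(F(p),u)\le2k\sum_{l=1}^kH^2(p_l,u)+4\eta.\tag{4}$$

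*Proof.* Let $\gamma=2^{-9}$, $z_0=2^{22}$, and $z_{i+1}=2^{\sqrt{z_i}}$. Take the multiples of $1/z_0$ in $(0,1)$, the numbers $1/z_i$ greater than $\eta$, and $\eta$ itself. Close this set under $v\mapsto1-v$, and list it as $v_0<\dots<v_k$. Since $\sqrt{z_{i+1}}/4\ge2^{\sqrt{z_i}/4}$, we have $k=O(\log^*(1/\eta))$.

For every $r<k$,
$$(v_{r+1}-v_r)\bigl(3+\ln(v_{r+1}/v_r)\bigr)\le\gamma.\tag{5}$$
Indeed, if $v_r\ge1/z_0$, the increment is at most $1/z_0$ and the ratio is at most 2. Otherwise $v_{r+1}=1/z_i$ and $v_r\ge2^{-\sqrt{z_i}}$ for some $i$, so the left side is at most $4/\sqrt{z_i}\le\gamma$.

Define $F$ as the Lovász extension
$$F(p)=\int_0^1v_{\#\{l:\,p_l>\theta\}}\,d\theta.$$
Then $F(1-p)=1-F(p)$ and $F(u,\dots,u)=\eta+(1-2\eta)u$.

*A bound on KL divergence.* Let
$$g(a,b)=(\sqrt a-\sqrt b)^2\bigl(3+\max\{0,\ln(a/b)\}\bigr).$$
We use the standard comparison $a\ln(a/b)-a+b\le g(a,b)$. To verify it, normalize $b=1$ and $a=x^2$. For $x\le1$, the inequality $\ln x\le x-1$ bounds the left side by $(x-1)^2(2x+1)$. For $x\ge1$, write $x^2=(x-1)^2+(2x-1)$ and apply that inequality to the second part. This gives $(x-1)^2(2\ln x+3)$. Consequently,
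$$\mathrm{kl}(a\|b)\le g(a,b)+g(1-a,1-b).\tag{6}$$

For $a,a',b\in[\eta,1]$, we also have
$$g(a,b)\le6g(a',b)+4(3+\ln(1/\eta))(\sqrt a-\sqrt{a'})^2.\tag{7}$$
If $|\sqrt a-\sqrt{a'}|\ge|\sqrt a-\sqrt b|/2$, the second term suffices. Otherwise $|\sqrt a-\sqrt b|\le2|\sqrt{a'}-\sqrt b|$, and $a\le4a'$ whenever $a>b$. The first term then suffices.

*Changing one vote.* Fix all coordinates but one. Let $F_a\le F_b$ be the values of $F$ when that coordinate is $a<b$. We show that
$$g(F_a,F_b)\le g(F_b,F_a)\le10\gamma(\sqrt b-\sqrt a)^2.\tag{8}$$
Only the second inequality needs proof. Let $M(\theta)$ count the other coordinates exceeding $\theta$, and put
$$\Delta=F_b-F_a=\int_a^b(v_{M(\theta)+1}-v_{M(\theta)})\,d\theta.$$

Suppose $b\le4a$, and let $v=v_{M(a)+1}$. Then $F_a\ge av$, and the integrand is at most $\min\{v,\gamma\}$. Thus $\Delta\le3F_a$ and $\Delta^2\le(b-a)^2\gamma v$. Hence
$$g(F_b,F_a)\le(3+\ln4)\frac{\Delta^2}{4F_a}\le(3+\ln4)\frac{\gamma(b-a)^2}{4a}\le10\gamma(\sqrt b-\sqrt a)^2.$$

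Suppose $b>4a$, and let $V=\int_a^bv_{M(\theta)}\,d\theta\le F_a$. The function $x(3+\ln(1+x))$ is convex for $x\ge0$. Jensen's inequality, with density $v_{M(\theta)}/V$, and (5) give
$$g(F_b,F_a)\le\Delta\bigl(3+\ln(1+\Delta/V)\bigr)\le\gamma(b-a)\le3\gamma(\sqrt b-\sqrt a)^2.$$
This proves (8).

*Changing several votes.* By (8), $\sqrt F$ is 1-Lipschitz in the square root of each coordinate. Cauchy–Schwarz gives
$$\bigl(\sqrt{F(p)}-\sqrt{F(p')}\bigr)^2\le k\sum_l\bigl(\sqrt{p_l}-\sqrt{p'_l}\bigr)^2.\tag{9}$$
Apply (7) with
$$a=F(p),\quad a'=F(p_1,\dots,p_j,u,\dots,u),\quad b=F(p_1,\dots,p_{j-1},u,\dots,u),$$
and bound its two terms by (8) and (9). Do the same for $1-p$ and $1-u$. Since $60\gamma\le1/8$, (6) gives (3).

Finally, (9) and its complementary version give $H^2(F(p),F(u,\dots,u))\le k\sum_lH^2(p_l,u)$. Also $H^2(F(u,\dots,u),u)\le2\eta$. The triangle inequality gives (4). ∎

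### 6.2 Proof of Theorem 2.1

**The learner.** Round $t$ up to a sufficiently large power of two $t_0$, and let $t_j=t_{j-1}^c$ for a large integer constant $c$. Draw independent seeds $\rho_1,\dots,\rho_k$.

In round $i$, voter $j$ computes the probability $p_{j,i}$ that $P_{t_j,\rho_j}$ assigns to the bit 1 after the prefix
$$\rho_1\cdots\rho_{j-1}h_i.$$
The learner sets $\hat p_i=F(p_{1,i},\dots,p_{k,i})$ and draws its guess with fresh coins. Its running time is $\mathrm{poly}(t_k)=t^{2^{O(k)}}$.

**The simulators.** Given $h_i$ and a description of the environment, a $\mathrm{poly}(t)$-time $A$-oracle machine can compute a dyadic $u_i\in[0,1]$ within $1/t$ of $p_i^*$ with probability at least $1-1/t$. In the transparent case, it samples from $\Gamma(h_i)$. With a SAT oracle, it approximately counts [Sto83] the coin sequences of $\Pi$ consistent with $h_i$, and those that also give $y_i=1$. In either case,
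$$\mathbb E_{u_i}H^2(u_i,p_i^*)\le4/t.$$

Define a sampler $\sigma_j$ as follows. It draws $\rho_1,\dots,\rho_{j-1}$ and runs $\Pi$ and the first $j-1$ voters. In each round it computes a fresh $u_i$ and guesses 1 with probability
$$F(p_{1,i},\dots,p_{j-1,i},u_i,\dots,u_i).$$
It outputs the seeds followed by the transcript. Its size is $O(s+\log t)$, and its time is $\mathrm{poly}(t_{j-1})$ for a polynomial independent of $c$. Thus Corollary 5.2 applies at time $t_j$ when $c$ is large.

**The error of each voter.** Fix $\rho_j,\dots,\rho_k$, with $\rho_j$ good. Let $\mathcal D$ be the distribution of $\rho_1\cdots\rho_{j-1}$ followed by the real transcript. The chain rule for KL divergence, keeping only the label positions, gives
$$\mathbb E_{\mathcal D}\sum_iH^2(p_{j,i},p_i^*)\le\mathrm{KL}(\mathcal D\|P_{t_j,\rho_j})\le2\,\mathrm{KL}(\mathcal D\|\sigma_j)+O(s+\log t_k).\tag{10}$$

In the likelihood ratio $\mathcal D/\sigma_j$, the factors belonging to the seeds and to $\Pi$ cancel. Only the probabilities of the guesses remain. Use convexity of $\mathrm{kl}$ to take the expectation over $u_i$ outside, and then apply (3) and
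$$H^2(p_{l,i},u_i)\le2H^2(p_{l,i},p_i^*)+2H^2(u_i,p_i^*).$$
Since $m\le t$, we obtain
$$\mathrm{KL}(\mathcal D\|\sigma_j)\le\mathbb E_{\mathcal D}\sum_i\Bigl(\tfrac14H^2(p_{j,i},p_i^*)+2B\sum_{l>j}H^2(p_{l,i},p_i^*)\Bigr)+8kB.\tag{11}$$

Let $e_j=\mathbb E\sum_iH^2(p_{j,i},p_i^*)$, with the expectation now over all seeds as well. Bad values of $\rho_j$ contribute at most $2m2^{-t_j}\le1$. Averaging (10) and (11) and moving $e_j/2$ to the left gives
$$e_j\le8B\sum_{l>j}e_l+O(s+\log t_k+kB).$$
By downward induction on $j$,
$$\sum_je_j\le(1+8B)^k\,O(s+\log t_k+kB).$$
Now apply (4) with $u=p_i^*$ and sum over the rounds. Since $\log t_k=2^{O(k)}\log t$ and $k=O(\log^*(1/\eta))$, the theorem follows. ∎

## 7 The Oracle Lower Bound

We prove Theorem 2.3. The oracle is function-valued and has two parts: a label function $\mathsf{Lab}$ and complexity estimates $\kappa_T(x)$. Queries to $\kappa_T$ must be padded to length greater than $T^2$, so the estimates can be defined by recursion on $T$.

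Writing $O$ for the oracle, we ensure that
$$\kappa_T(x)\le\mathrm K^{T,O}(x),\qquad \bigl|\{x:\kappa_T(x)\le\ell\}\bigr|\le2^{\ell+2}T^3\quad(\ell\le T),\tag{12}$$
and that $\kappa_T(x)=\infty$ for $|x|>T$. The sets in (12) can be listed using $O$, so $\mathrm K^O(x)\le\kappa_T(x)+O(\log T)$. For finite values $\kappa_T(x)>T$, this bound follows from $|x|\le T$. One query therefore solves the relativized gap problem.

The construction proceeds in stages, each defeating one learner. A stage has parameters $k\ge3$ and $d\ge\mathrm{tow}(4k)$. Put
$$R=2k,\quad N=dR^d,\quad \lambda=d^{k+4},\quad T_j=N^{2^j},\quad t=N^4,\quad m=kdN.$$
We take $N$ larger than the value $T_{k+1}$ of every earlier stage. Label queries of this stage begin with $1^N0$, and malformed queries return $\bot$. For $T$ outside the intervals $(T_0,T_k]$ of all stages, set $\kappa_T=\mathrm K^{T,O}$, which satisfies (12).

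### 7.1 Construction of One Stage

Define thresholds by
$$\theta_k=1/4,\qquad \theta_{j-1}=2^{-X_j},\qquad X_j=(R/\theta_j)^{3k}.$$
We have $X_k\le\mathrm{tow}(2k)$ and $X_{j-1}\le2^{2^{X_j}}$. It follows that
$$(k+2)/\theta_0\le X_0\le\mathrm{tow}(4k).\tag{13}$$

**Nodes.** A *node* is a tuple $v=(b,a_1,\dots,a_k)$ of integers with $b\in[kd]$ and $d\ge a_1\ge\dots\ge a_k\ge0$. Put $a_0=d$ and $n_j(v)=dR^{a_j}$. The number $V$ of nodes is at most $d^{k+2}$. The root is $(1,0,\dots,0)$.

Independently for every node, choose a uniform string $y_v\in\{0,1\}^N$ and an independent uniform chain
$$[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_k,\qquad |S_j|=n_j(v).$$
Also choose a uniform password $w=(w_1,\dots,w_{k+1})$, with each part of length $\lambda$. Let $\omega$ denote all these choices.

For $j\le k$, the *view* $\omega_j$ consists of $w_1,\dots,w_j$ and, for every node, the sets $S_1,\dots,S_j$ and the bits of $y_v$ outside $S_j$. Thus $\omega_0$ is trivial, and $\omega_j$ determines $\omega_{j-1}$.

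**Tests.** To *test* a guess $\hat y\in\{0,1\}^N$ at $v$, let $E$ be the set of positions where it differs from $y_v$. The *outcome* is the least $i\in\{0,\dots,k\}$ such that
$$|E\cap S_i|\ge\theta_in_i(v),$$
or 0 if there is none.

On outcome $i$, the successor node is obtained as follows. Increase $b$ by one. For every $l\in[k]\setminus\{i\}$, replace $a_l$ by $\max\{a_l-1,0\}$. If $i\ge1$, increase $a_i$ by $k+1$.

The exponents remain ordered and at most $d$. Indeed, outcome $i\ge1$ implies $\theta_in_i<\theta_{i-1}n_{i-1}$. Since $\theta_i/\theta_{i-1}\ge R^{k+2}$, we had $a_{i-1}-a_i>k+2$ before the update.

**The oracle.** A label query contains a password and fewer than $kd$ guesses. If the password is wrong, the answer is $\bot$. Otherwise the oracle walks from the root, testing the guesses in order, and returns $y_v$ for the node reached.

For $T_{j-1}<T\le T_j$, define
$$\kappa_T(x)=\min_{\omega':\,\omega'_j=\omega_j}\mathrm K^{T,O(\omega')}(x).$$
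This satisfies the first part of (12) and depends only on $\omega_j$. A program running in time at most $T_j$ can query only estimates determined by $\omega_{j-1}$.

### 7.2 Few Strings Appear Compressible

**Lemma 7.1.** *Fix $j\in[k]$, $T\le T_j$, and a program $\pi$. In expectation over $\omega$, the program $\pi$ has at most two distinct $T$-step outputs as $\omega'$ ranges over the choices with $\omega'_j=\omega_j$.*

*Proof.* Fix $\omega_{j-1}$, and hence all estimates that $\pi$ can query.

There is one run in which all label queries of this stage return $\bot$. In any other run, the first query with the correct password has some index $r\le T$. For each $r$, the password in that query is already determined. Its $j$-th part equals $w_j$ with probability $2^{-\lambda}$, independently of the node data.

Fix $r$ and treat its password as correct. Record in a run all test outcomes and returned labels. Define its *weight* as
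$$W=\sum_{v\text{ visited}}n_j(v),$$
where the sum is over distinct nodes on its walks.

Given $\omega_j$, the remaining data at $v$ are uniform over at most $(2k)^{n_j(v)}=R^{n_j(v)}$ possibilities. Every run consistent with $\omega_j$ therefore has conditional probability at least $R^{-W}$. The expected number of consistent runs is consequently at most $\mathbb E[R^W]$, where the run is now taken on random node data. We prove
$$\mathbb E[R^W]\le R^{dV}2^V.\tag{14}$$
This suffices, since $1+T2^{-\lambda}R^{dV}2^V\le2$.

*Bounding the weight.* Nodes with $a_j=0$ contribute at most $dV$. For any other visited node, consider the last outcome $j$ on a walk reaching it, and let $v$ be the node of that test. If $h$ further tests follow, the value of $n_j$ at the node reached is $R^{k+1-h}n_j(v)$. There are at most $k^h$ sequences of these further outcomes. As $R=2k$,
$$W\le dV+2R^{k+1}\sum_{v\text{ with outcome }j}n_j(v).\tag{15}$$

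*Outcome $j$ is unlikely.* Fix a node, and put $S_{k+1}=\emptyset$ and $n_{k+1}=0$. Let $i^*$ be the least index at least $j$ for which $n_{i^*+1}\le\theta_jn_{i^*}/2$. Then
$$n_i\ge(\theta_j/2)^kn_j\qquad(j\le i\le i^*).$$
Call $(S_j,\dots,S_{i^*})$ the node's *secret*, and condition on all its other data.

A guess is *lucky* if $|E\cap S_{j-1}|<\theta_{j-1}n_{j-1}$ and $|E\cap S_i|\ge\theta_in_i$ for some $i\in[j,i^*]$. Outcome $j$ requires a lucky guess. For any other guess, the outcome can be computed without the secret, by skipping the indices $j,\dots,i^*$.

Fix a guess satisfying the first condition, and fix $i\in[j,i^*]$. The set $S_i\setminus S_{i^*+1}$ is a uniform subset of $S_{j-1}\setminus S_{i^*+1}$ of its prescribed size. The density of $E$ in the latter set is at most $2\theta_{j-1}$. For the second condition to hold at $i$, this subset must contain at least
$$\theta_in_i-n_{i^*+1}\ge\theta_jn_i/2$$
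errors. A union bound over which draws are errors bounds the probability by
$$2^{n_i}(2\theta_{j-1})^{\theta_jn_i/2}\le2^{-\theta_jX_jn_i/4}\le2^{-R^{k+3}n_j}.$$
Thus a fixed guess is lucky with probability at most $\varepsilon_v=k2^{-R^{k+3}n_j(v)}$.

*Adaptive guesses.* A run performs at most $T^2$ tests. Fix a set $G$ of nodes and, for each $v\in G$, a proposed index $\iota_v$ of its first lucky test. Condition on all node data except the secrets of $G$.

Modify the run by evaluating the tests at $v\in G$ before index $\iota_v$ with the skipping rule. If all proposed indices are correct, this does not change the run. In the modified run, the secret of $v$ is unused before test $\iota_v$. That test is therefore lucky at $v$ with conditional probability at most $\varepsilon_v$. Multiplying in order of the indices and summing over their choices gives
$$\Pr[\text{every }v\in G\text{ has a lucky test}]\le\prod_{v\in G}T^2\varepsilon_v.$$

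Together with (15) and $2\log R\le R$, this yields
$$\mathbb E[R^W]\le R^{dV}\sum_G\prod_{v\in G}\Bigl(T^2k\,2^{(R^{k+2}-R^{k+3})n_j(v)}\Bigr).$$
Every factor in parentheses is at most 1, because $n_j(v)\ge d$ and $\log T\le2^kdR$. This proves (14). ∎

There are fewer than $2^{\ell+1}$ programs of length at most $\ell$. By Lemma 7.1 and Markov's inequality, the probability that (12) fails anywhere in this stage is at most
$$\sum_{T>N}(T+1)T^{-3}\le2/N.\tag{16}$$

### 7.3 The Learner Makes Many Mistakes

The environment knows $w$ and plays $kd$ batches of $N$ rounds. Before each batch, it submits the learner's earlier guesses to $\mathsf{Lab}$, and it then outputs the returned labels in order. It is deterministic, runs in time $t$, and has size
$$(k+1)\lambda+O(\log N)\le d^{k+5}\le(\log t)^{k+5}.$$

Cut the learner off after $T_{k+1}=t^{2^{k-1}}$ steps, letting it guess 0 thereafter. All estimates it can query are determined by $\omega_k$.

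First suppose that all its label queries of this stage are answered by $\bot$. Its view is then independent of $w_{k+1}$. This modification therefore changes the game with probability at most $T_{k+1}2^{-\lambda}$.

In the modified game, condition on $\omega_k$, the learner's coins, and the earlier batches. The current node is determined, and its labels on $S_k$ are independent fair bits. The learner's errors there are consequently independent fair bits too. By Hoeffding's inequality, except with probability $kd\,e^{-d/8}$, every batch has $|E\cap S_k|\ge n_k/4$. In that event, outcome 0 means that the batch contains at least $\theta_0N$ mistakes.

Let $Z$ be the number of batches with outcome 0. Consider the potential $a_1+\dots+a_k$, updating it after the last batch as well. It starts at zero and never exceeds $kd$. A nonzero outcome increases it by at least 2, while outcome 0 decreases it by at most $k$. Hence
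$$kd\ge2(kd-Z)-kZ,\qquad\text{so}\qquad Z\ge\frac{kd}{k+2}.$$
By (13), the learner makes at least $m/\mathrm{tow}(4k)$ mistakes.

The exceptional events have total probability below $1/10$. Thus, for at least $4/5$ of the choices of $\omega$, the mistake bound holds with probability at least $1/2$ over the learner's coins. By (16), one such choice also satisfies (12). Fix it. Later stages affect no query made in this game.

Finally, schedule infinitely many stages for every pair $(L,k)$, taking $d$ sufficiently large each time. Also schedule infinitely many stages for every $L$ with $k$ sufficiently large and $d=\mathrm{tow}(4k)$. In the latter stages, $\log^*t=4k+O(1)$ and $d\le\log t$. This proves both assertions of Theorem 2.3. ∎
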